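\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Li}{Li}

\begin{document}

\title{Lyapunov exponent, variance and single parameter scaling for symmetric random walks on matrix groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\lambda$ and $\sigma^2$ be the Lyapunov exponent and the CLT variance of a product of i.i.d. real matrices of order 2 with determinant $\pm1$, under Furstenberg's hypotheses and a second logarithmic moment. If the law of the matrices is symmetric, that is, invariant under inversion, we prove that $\sigma^2\ge\lambda-\lambda^2/2$, where both coefficients are optimal, and that $\sigma^2>1/8$ once $\lambda\ge1/7$. The least variance of a symmetric law tends to $\pi^2/12$ as $\lambda\to\infty$. For symmetric laws with $\lambda\to0$, we show that the single parameter scaling relation $\sigma^2\sim\lambda$ holds if and only if the products, suitably conjugated, converge to hyperbolic Brownian motion together with their second moments. Without symmetry we prove a lower bound with a correction term. For symmetric, strongly irreducible and proximal laws of order $d$ we obtain $\sigma^2\ge2\lambda/d-\lambda^2$.
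\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The goal of this paper is to find out how small the variance in the CLT for a product of random matrices can be, given its Lyapunov exponent. Take independent real $2\times2$ matrices $Y,Y_1,Y_2,\dots$ with determinant $\pm1$ and common law $\mu$, and put $S_n=Y_n\cdots Y_1$. We call $\mu$ \emph{admissible} if $\E\log^2\|Y\|<\infty$ and the closed group generated by its support is non-compact and strongly irreducible. In that case there are constants $\lambda>0$ and $\sigma^2>0$ such that
\[
\frac1n\log\|S_n\|\to\lambda\ \text{ a.s.}\qquad\text{and}\qquad \frac{\log\|S_n\|-n\lambda}{\sqrt n}\Rightarrow\mathcal N(0,\sigma^2);
\]
see \cite{BL,BQ}. The classical proof that $\sigma^2>0$ is by contradiction and gives no bound.

Majumdar, Mariano, Panzo, Peng and Sisti \cite{MMPPS} drew attention to how much less is known about $\sigma^2$ than about $\lambda$. The only explicit variance known to them was that of the isotropic models of Cohen and Newman \cite{CN}, and for their own Fibonacci-type and Cauchy models they turned to simulation. Formulas are now available for certain singular matrices \cite{MP,BGMNV} and, by representation theory, for certain products in $\mathrm{SL}(2,\mathbb R)$ \cite{CTT,Texier}. They evaluate $\sigma^2$ one model at a time.

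In the theory of one-dimensional localization, on the other hand, a relation between the two constants is expected. It is called \emph{single parameter scaling} and says that $\sigma^2\sim\lambda$ at weak disorder. It was derived in \cite{ATAF} from the hypothesis that the phase is uniformly distributed, which means that the invariant measure is a Cauchy law. It has been proved in several perturbative regimes \cite{SSS,DS}. It also has exceptions: the ratio $\sigma^2/\lambda$ is found to approach about $1.047$ at the band center of the Anderson model \cite{ST} and $2$ for Cauchy disorder \cite{DLA}. A criterion for its validity was proposed in \cite{DLA}, and a counterexample to that criterion is given in \cite{Texier}. The work closest to ours is by Drabkin and Schulz-Baldes \cite{DS}. For centered perturbations of the identity they compute the leading coefficients of $\lambda$ and $\sigma^2$, and they regard equality of the two as a coincidence. They also give examples with $\sigma^2/\lambda\to0$, so a lower bound on this ratio needs some hypothesis.

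Our hypothesis is time reversal. We call $\mu$ \emph{symmetric} if $Y^{-1}$ and $Y$ have the same law, matrices being taken up to sign. For such laws, single parameter scaling turns out to be the case of equality in an inequality that holds at every strength of disorder.

Let $\nu$ and $\check\nu$ be the invariant measures of $Y$ and $Y^{-1}$ on the projective line. Write $\|\alpha-\beta\|^2$ for the logarithmic energy of $\alpha-\beta$, and $D(\nu)$ for the distance in this norm from $\nu$ to the family of Cauchy laws. Our results are the following. All laws in them are admissible.

\begin{enumerate}
\item {\bf Variance bound for arbitrary laws} (See Theorem \ref{thm:general}): There is an absolute constant $c>0$ such that
\[
\sigma^2+\lambda^2+\lambda\|\nu-\check\nu\|^2\ \ge\ \lambda\left(1+c\,D(\nu)^2\right).
\]

\item {\bf Variance bounds for symmetric laws} (See Theorem \ref{thm:sym}): If $\mu$ is symmetric, then
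\[
\sigma^2\ge\lambda-\frac{\lambda^2}2,\qquad \sigma^2>\frac18\ \text{ when }\lambda\ge\frac17,\qquad \sigma^2\ge\frac{\pi^2}{12}-6\lambda^{-1/4}.
\]

\item {\bf Extremal models} (See Theorem \ref{thm:extremal}): The infimum of $\sigma^2$ over symmetric laws with exponent $\lambda$ is within a factor $7$ of the Cohen--Newman value
\[
F(\lambda)=\tfrac12\Li_2\left(1-e^{-2\lambda}\right),
\]
and is asymptotic to it both as $\lambda\to0$ and as $\lambda\to\infty$.

\item {\bf Criterion for single parameter scaling} (See Theorem \ref{thm:sps}): Consider laws with $\lambda\to0$ that are symmetric or, more generally, satisfy $\|\nu-\check\nu\|\to0$. Then $\sigma^2/\lambda\to1$ if and only if $D(\nu)\to0$ and a Lindeberg-type condition holds. This happens if and only if the conjugated products converge to hyperbolic Brownian motion with uniformly integrable second logarithmic moments.

\item {\bf Matrices of order $d$} (See Theorem \ref{thm:d}): With admissibility defined as in Section \ref{sec:prelim}, symmetric laws satisfy $\sigma^2\ge\frac2d\lambda-\lambda^2$, and the constant $\frac2d$ is optimal.
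\end{enumerate}

By (4), one numerical relation between the mean and the variance determines the whole scaling limit. We do not prove that the infimum in (3) equals $F(\lambda)$; see Remark \ref{rem:open}.

For matrices of order 2, we regard $Y_1\cdots Y_n\nu$ as a martingale in the Hilbert space of measures of finite energy and rewrite the variance formula of Benoist and Quint \cite{BQ} as a sum of squares. Several ingredients come from elsewhere. The embedding of the hyperbolic plane in a Hilbert space is classical \cite{FH}, and covariance operators of harmonic cocycles are used in \cite{EO}. Balancing a measure by a M\"obius map is the device of Hersch \cite{Hersch}, and the constant $\pi^2/12$ is akin to the Steklov eigenvalue inequalities of \cite{HPS}. Result (5) has a separate and shorter proof. It combines Baxendale's entropy inequality \cite{Bax} with the argument behind the thermodynamic uncertainty relations \cite{BS,MK,PV}. For the variance of Brownian motion in negative curvature and its relation to entropy, see Ledrappier \cite{Led}.

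Section \ref{sec:prelim} collects known theorems and sets up the Hilbert space. In Section \ref{sec:two} we derive exact formulas and prove (1) and (2). Section \ref{sec:models} treats examples and proves (3). Sections \ref{sec:sps} and \ref{sec:d} prove (4) and (5).

\section{Preliminaries}\label{sec:prelim}

Let $G_d$ be the group of real $d\times d$ matrices with determinant $\pm1$. A law $\mu$ on $G_d$ is \emph{admissible} if $\E\log^2\|Y\|<\infty$ and its support generates a strongly irreducible and proximal semigroup. For $d=2$ this agrees with the earlier definition. We write $\check\mu$ for the law of $Y^{-1}$, we put $R_n=Y_1\cdots Y_n$, and for a line $x=\mathbb Rv$ we set $s(g,x)=\log(\|gv\|/\|v\|)$. A probability measure $\nu$ on $\mathbb P^{d-1}(\mathbb R)$ is \emph{$\mu$-invariant} if $\E[Y\nu]=\nu$.

The first result we need is in \cite[Chapters II and III]{BL}.

\begin{thm}[Furstenberg, Guivarc'h--Raugi]\label{thm:F}
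An admissible $\mu$ has a unique invariant measure $\nu$. It has no atoms, and $\lambda=\iint s\dd\mu\dd\nu>0$. If $d=2$, there is a random point $X$ with law $\nu$ such that $R_n\alpha\to\delta_X$ almost surely for every atomless probability measure $\alpha$.
\end{thm}

The second is \cite[Theorem 3.4, Propositions 4.5 and 4.9]{BQ}. In it, $\nu^*$ is the $\check\mu$-invariant measure on the dual projective space, and $v$ and $f$ have norm one.

\begin{thm}[Benoist--Quint]\label{thm:BQ}
Let $\mu$ be admissible. The function $\psi(\mathbb Rv)=\int\log|f(v)|\dd\nu^*(\mathbb Rf)$ is continuous. The cocycle $s_0(g,x)=s(g,x)+\psi(gx)-\psi(x)$ satisfies $\E s_0(Y,x)=\lambda$ for all $x$, and the CLT holds with
\[
\sigma^2=\iint(s_0-\lambda)^2\dd\mu\dd\nu .
\]
\end{thm}

Until Section \ref{sec:d} we take $d=2$ and write $G=G_2$. Since $\|g^{-1}\|=\|g\|$, the laws $\mu$ and $\check\mu$ have the same $\lambda$ and $\sigma^2$. These constants do not change under conjugation. The law $\mu^{*n}$ is admissible, with the same $\nu$ and $\check\nu$ and with constants $n\lambda$ and $n\sigma^2$.

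We identify the line through $(\cos\theta,\sin\theta)$ with the point $e^{2i\theta}$ of the unit circle $\T$. The action of $g\in G$ extends to an isometry of the Poincar\'e disc $\D$, holomorphic or antiholomorphic according to the sign of $\det g$. We have
\begin{gather}
|gx-gy|=|x-y|\,e^{-s(g,x)-s(g,y)}\qquad(x,y\in\T),\label{eq:conf}\\
L(g):=\log\tfrac12\left(\|g\|+\|g\|^{-1}\right)=-\tfrac12\log\left(1-|g0|^2\right).\label{eq:L}
\end{gather}
Up to an additive constant, $\psi(x)=\int\log|x-y|\dd\check\nu(y)$. Let $P_z$ be the harmonic measure on $\T$ seen from $z\in\D$, so that $gP_z=P_{gz}$. In an affine coordinate on the projective line, the $P_z$ are exactly the Cauchy laws.

Let $\cH$ be the space of complex sequences $h=(h_n)_{n\ge1}$ with $\|h\|^2=\sum|h_n|^2/n<\infty$. We regard it as a \emph{real} Hilbert space, with $\langle h,k\rangle=\re\sum h_n\bar k_n/n$. A probability measure $\alpha$ on $\T$ is identified with its moments $\alpha_n=\int x^n\dd\alpha$. By the Fourier series of the logarithm, $\alpha\in\cH$ exactly when $\alpha$ has finite logarithmic energy, and
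\[
\langle\alpha,\beta\rangle=\iint\log\frac1{|x-y|}\dd\alpha(x)\dd\beta(y).
\]
In particular $P_z=(z^n)$, $P_0=0$ and $\|P_z\|^2=-\log(1-|z|^2)$. By \eqref{eq:conf}, $G$ preserves the energy of signed measures of mass zero. Hence there is a strongly continuous orthogonal representation $\pi$ of $G$ on $\cH$ with
\[
\pi(g)(\alpha-\beta)=g\alpha-g\beta,\qquad g\alpha=P_{g0}+\pi(g)\alpha .
\]

To $h\in\cH$ we attach the functions $f_h(z)=\sum\bar h_nz^n/n$ and $u_h(z)=\re f_h(z)=\langle h,P_z\rangle$. Then $\|h\|^2=\frac1\pi\int_\D|f_h'|^2\dd A$, where $A$ is Lebesgue measure, and $u_{\pi(g)h}-u_h\circ g^{-1}$ is constant. It follows that $\pi(g)$ is complex linear or antilinear according to the sign of $\det g$.

For a probability measure $\gamma\in\cH$, let $D(\gamma)=\min_{z\in\D}\|\gamma-P_z\|$. We call $\gamma$ \emph{balanced} if the minimum is attained at $0$, which can always be arranged by applying an element of $G$. Since $\|\gamma-P_z\|^2=\|\gamma\|^2-2\re(\bar\gamma_1z)+O(|z|^2)$, a balanced measure has $\gamma_1=0$.

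Let $\cM$ be the set of probability measures $\alpha\in\cH$ for which there is a symmetric Hilbert--Schmidt operator $K_\alpha$ with
\begin{equation}\label{eq:K}
\langle K_\alpha h,h\rangle=\Var_\alpha(u_h)
\end{equation}
for all finitely supported $h$. By taking Fej\'er means, \eqref{eq:K} extends to all $h\in\cH$ for which $u_h$ is continuous on the closed disc. Consequently $\cM$ is $G$-invariant and $K_{g\alpha}=\pi(g)K_\alpha\pi(g)^{-1}$.

We give Hilbert--Schmidt operators their usual inner product and norm. Such an operator splits orthogonally as $T=T^++T^-$, with $T^+$ complex linear and $T^-$ antilinear. Conjugation by $\pi(g)$ respects this splitting. If $T$ is symmetric, there is a unique symmetric array $t=(t_{ij})_{i,j\ge1}$, the \emph{array of $T$}, such that
\[
\langle T^-h,h\rangle=\frac12\re\sum_{i,j}\frac{t_{ij}\bar h_i\bar h_j}{ij},\qquad\text{and then}\qquad \|T^-\|^2=N(t):=\frac12\sum_{i,j}\frac{|t_{ij}|^2}{ij}.
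\]
We will use two cases, both immediate from $(\re\zeta)^2=\frac12|\zeta|^2+\frac12\re\zeta^2$. The array of $k\otimes k$ is $(k_ik_j)$. The array of $K_\alpha$ is $(\alpha_{i+j}-\alpha_i\alpha_j)$, and $2\langle K_\alpha^+h,h\rangle=\Var_\alpha(f_h)$ for finitely supported $h$.

\section{Matrices of Order 2}\label{sec:two}

Throughout this section $\mu$ is admissible. Theorem \ref{thm:BQ}, applied to $\mu$ and to $\check\mu$, shows that $\nu,\check\nu\in\cH$. Put
\[
b=b(Y)=Y\nu-\nu,\qquad \check b=Y^{-1}\check\nu-\check\nu,\qquad C=\E[b\otimes b],\qquad \check C=\E[\check b\otimes\check b].
\]
The vectors $b$ and $\check b$ are centered. They have finite fourth moments, because $\|P_{Y0}\|^2=2L(Y)$ and $\|b-P_{Y0}\|\le2\|\nu\|$. On Hilbert--Schmidt operators we define $\cP T=\E[\pi(Y)T\pi(Y)^{-1}]$. Its adjoint $\cP^*$ is the corresponding operator for $\check\mu$.

\subsection{Exact formulas}

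We start with a spectral gap, which we obtain by a ping-pong estimate in the manner of Powers \cite{Powers}.

\begin{lem}\label{lem:gap}
There is an $n$ such that $(\E\pi(Y))^n$ and $\cP^n$ have operator norm at most $\frac12$, both for $\mu$ and for all laws in a weak neighborhood of $\mu$.
\end{lem}

\begin{proof}
The map $h\mapsto\mathrm du_h/\sqrt\pi$ embeds $\cH$ isometrically and equivariantly in the space $V$ of square integrable $1$-forms on $\D$. Likewise, Hilbert--Schmidt operators embed in $V\otimes V$. On either space, let $\rho$ be the representation of $G$ and let $\mathbf 1_W$ be multiplication by the indicator of $W\subset\D$ in the first variable.

Let $W_g$ be the set of points of $\D$ that are at least as close to $g0$ as to $0$ in the hyperbolic metric. Then $g$ maps the complement of $W_{g^{-1}}$ into $W_g$. So for unit vectors $\phi$ and $\phi'$,
\[
|\langle\rho(g)\phi,\phi'\rangle|\le\|\mathbf 1_{W_{g^{-1}}}\phi\|+\|\mathbf 1_{W_g}\phi'\|.
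\]
Averaging and using the Cauchy--Schwarz inequality gives
\[
\|\E\rho(R_n)\|_{\mathrm{op}}\le\sup_z\mathbb P\big(z\in W_{R_n^{-1}}\big)^{1/2}+\sup_z\mathbb P\big(z\in W_{R_n}\big)^{1/2}.
\]
The set $W_g$ contains $g0$, and its Euclidean diameter tends to $0$ as $|g0|\to1$. Hence the right side is at most $\frac12$ whenever the laws of $R_n0$ and $R_n^{-1}0$ on the closed disc are weakly close enough to the atomless measures $\nu$ and $\check\nu$. By Theorem \ref{thm:F} this holds for large $n$. For fixed $n$ it is an open condition on the law of $Y$.
\end{proof}

\begin{lem}\label{lem:K}
We have $\nu,\check\nu\in\cM$, $(1-\cP)K_\nu=C$ and $(1-\cP^*)K_{\check\nu}=\check C$.
\end{lem}

\begin{proof}
For finitely supported $h$, the bounded martingale $\langle h,R_n\nu\rangle$ converges to $u_h(X)$. Its increments are $\langle h,\pi(R_n)b(Y_{n+1})\rangle$. Therefore $\Var_\nu(u_h)=\sum_{n\ge0}\langle(\cP^nC)h,h\rangle$. By Lemma \ref{lem:gap}, the series $\sum\cP^nC$ converges in Hilbert--Schmidt norm. The same argument applies to $\check\mu$.
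\end{proof}

\begin{lem}\label{lem:formulas}
We have $\lambda=\frac12\E\|b\|^2$ and
\begin{equation}\label{eq:var}
\sigma^2=\tfrac14\Var\|Y\nu-\check\nu\|^2+\langle K_\nu,\check C\rangle .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:conf} we have $s(g,x)+\log|gx-y|=\log|x-g^{-1}y|-s(g,g^{-1}y)$, and also $\|\check\nu\|^2=\|g^{-1}\check\nu\|^2+2\int s(g,g^{-1}y)\dd\check\nu(y)$. Hence
\[
s_0(Y,x)=-u_{\check b}(x)+\tfrac12\left(\|Y^{-1}\check\nu\|^2-\|\check\nu\|^2\right),
\]
and $u_{\check b}$ is continuous on the closed disc. Given $Y$, the function $s_0(Y,\cdot)$ therefore has $\nu$-variance $\langle K_\nu\check b,\check b\rangle$ and $\nu$-mean
\[
\tfrac12\left(\|\nu-Y^{-1}\check\nu\|^2-\|\nu-\check\nu\|^2\right)=\tfrac12\left(\|Y\nu-\check\nu\|^2-\|\nu-\check\nu\|^2\right).
\]
The last expression has expectation $\frac12\E\|b\|^2$, since $b$ is centered. Now apply Theorem \ref{thm:BQ} and the law of total variance.
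\end{proof}

For $\gamma,h\in\cH$ define
\[
\Psi(\gamma,h)=\frac1\pi\int_\D\|P_z-\gamma\|^2\,|f_h'(z)|^2\dd A(z).
\]
For a probability measure $\gamma$ we have $\Psi(g\gamma,\pi(g)h)=\Psi(\gamma,h)$, by conformal invariance. Writing $H_n=1+\frac12+\dots+\frac1n$, we also have
\begin{equation}\label{eq:Psi0}
\Psi(0,h)=\sum_n\frac{H_n}n|h_n|^2,\qquad\left|\Psi(\gamma,h)^{1/2}-\Psi(0,h)^{1/2}\right|\le\|\gamma\|\,\|h\|.
\end{equation}

\begin{lem}\label{lem:Psi}
For $\gamma\in\cM$ and $h\in\cH$,
\[
\Psi(\gamma,h)=2\langle K_\gamma^+h,h\rangle+N\big((h_{i+j}-\gamma_ih_j-h_i\gamma_j)_{ij}\big).
\]
\end{lem}

\begin{proof}
First let $h$ be finitely supported. Put $\tau=\sum\gamma_n\bar h_n/n$ and $r_{ij}=2\re(\bar h_{i+j}\gamma_ih_j)$. The two terms on the right are
\[
\sum_n\frac{|h_n|^2}{n^2}+\sum_{i,j}\frac{r_{ij}}{j(i+j)}-|\tau|^2\qquad\text{and}\qquad\sum_n\frac{H_{n-1}}n|h_n|^2-\sum_{i,j}\frac{r_{ij}}{ij}+\|\gamma\|^2\|h\|^2+|\tau|^2 .
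\]
Their sum is
\[
\Psi(0,h)-\sum_{i,j}\frac{r_{ij}}{i(i+j)}+\|\gamma\|^2\|h\|^2 .
\]
This equals $\Psi(\gamma,h)$, because $\frac1\pi\int_\D\bar z^i|f_h'|^2\dd A=\sum_j\bar h_{i+j}h_j/(i+j)$. For general $h$, each side is finite exactly when $\Psi(0,h)$ is, and each side is continuous for the norm $\Psi(0,h)^{1/2}$.
\end{proof}

These lemmas combine into the following formula for the variance.

\begin{prop}\label{prop:identity}
For every admissible $\mu$,
\[
\sigma^2+\lambda^2+\lambda\|\nu-\check\nu\|^2=\tfrac12\,\E\Psi(\check\nu,b).
\]
\end{prop}

\begin{proof}
We average the two terms of Lemma \ref{lem:Psi}. By Lemma \ref{lem:K}, the first contributes
\[
2\langle K_{\check\nu}^+,C\rangle=2\langle K_{\check\nu}^+,(1-\cP)K_\nu^+\rangle=2\langle\check C,K_\nu^+\rangle .
\]
For the second, let $T_\beta=\big(K_\beta+(\beta-\check\nu)\otimes(\beta-\check\nu)\big)^-$. Its array $\beta_{i+j}-\check\nu_i\beta_j-\beta_i\check\nu_j+\check\nu_i\check\nu_j$ is affine in $\beta$. So the second term is $\|T_{Y\nu}-T_\nu\|^2$, and its mean is $\E\|T_{Y\nu}\|^2-\|T_\nu\|^2$.

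Let $\Delta=\nu-\check\nu$ and $m=\pi(Y)^{-1}(Y\nu-\check\nu)=\Delta-\check b$. Conjugating by $\pi(Y)$ gives
\[
\|T_{Y\nu}\|^2=\|K_\nu^-\|^2+2\langle K_\nu^-m,m\rangle+\tfrac12\|m\|^4,
\]
and $\|T_\nu\|^2$ is the same expression with $\Delta$ in place of $m$. Since $\E\|m\|^2=\|\Delta\|^2+2\lambda$, the second term contributes
\[
2\langle K_\nu^-,\check C\rangle+\tfrac12\Var\|m\|^2+2\lambda\|\Delta\|^2+2\lambda^2 .
\]
Adding the two contributions and using \eqref{eq:var} completes the proof.
\end{proof}

\subsection{The general case}

We now bound $\Psi$ from below. For sequences $a$ and $a'$ put $[a,a']=\sum_{i\ge1}a_i\overline{a_i'}/(i+1)$ and $|a|_*^2=[a,a]$. Let $\tilde h=(h_{i+1})_{i\ge1}$ be the shift of $h$, so that $\|h\|^2=|h_1|^2+|\tilde h|_*^2$.

Two simple estimates will be used repeatedly. If $\gamma\in\cM$ is balanced, then the function $x$ has mean $0$ and variance $1$ under $\gamma$. Hence $\Var_\gamma(f_h)\ge|\int f_h\bar x\dd\gamma|^2$, that is,
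\begin{equation}\label{eq:hersch}
2\langle K_\gamma^+h,h\rangle\ge\big|h_1+[\tilde h,\gamma]\big|^2 .
\end{equation}
This holds for finitely supported $h$, and then for all $h$ by continuity. Next, if a symmetric array $t$ has first column $e$, then keeping only its first row and column gives
\begin{equation}\label{eq:column}
N(t)\ge|e|_*^2+\sum_{i\ge2}\frac{|e_i|^2}{i(i+1)} .
\end{equation}

\begin{lem}\label{lem:key}
There is an absolute constant $c>0$ such that $\Psi(\gamma,h)\ge(1+c\,D(\gamma)^2)\|h\|^2$ for all $\gamma\in\cM$ and $h\in\cH$.
\end{lem}

\begin{proof}
We may assume that $\gamma$ is balanced and $\|h\|=1$. The array in Lemma \ref{lem:Psi} then has first column $e=\tilde h-h_1\gamma$. Put $a=|\gamma|_*^2$, $p=[e,\gamma]$ and $w=h_1+[\tilde h,\gamma]=(1+a)h_1+p$. Then
\[
1=|h_1|^2+|e+h_1\gamma|_*^2=\frac{|w|^2-|p|^2}{1+a}+|e|_*^2 .
\]
Lemma \ref{lem:Psi}, \eqref{eq:hersch} and \eqref{eq:column} now give
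\begin{equation}\label{eq:sos}
\Psi(\gamma,h)-1\ \ge\ \frac{a|w|^2+|p|^2}{1+a}+\sum_{i\ge2}\frac{|e_i|^2}{i(i+1)}\ \ge\ 0 .
\end{equation}

It remains to find $c$. Because $\gamma$ is balanced, $\|P_z-\gamma\|\ge\|\gamma\|$, and hence $\|P_z\|\le2\|P_z-\gamma\|$. Thus
\begin{equation}\label{eq:apriori}
\|\gamma\|^2\le\Psi(\gamma,h),\qquad\Psi(0,h)\le4\Psi(\gamma,h).
\end{equation}
If no $c$ works, there is a sequence of pairs $(\gamma,h)$ along which $(\Psi-1)/\|\gamma\|^2\to0$. By \eqref{eq:apriori}, $\Psi\to1$ and $\gamma$ stays bounded, so we may assume that $\gamma$ converges weakly to some $\gamma^*\in\cH$.

Since $\gamma_1=0$, we have $\frac23\|\gamma\|^2\le a\le\|\gamma\|^2$. So \eqref{eq:sos} forces $w\to0$, $p\to0$ and $e_i\to0$ for each $i\ge2$. Hence $h_n\to0$ for each $n\ne2$. By \eqref{eq:Psi0} and \eqref{eq:apriori}, the tails of $\sum|h_n|^2/n$ are uniformly small. Therefore $|h_2|^2\to2$ and $|f_h'(z)|^2\to2|z|^2$ for every $z\in\D$. Fatou's lemma yields
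\[
1\ge\frac1\pi\int_\D\|P_z-\gamma^*\|^2\,2|z|^2\dd A=\frac32+\|\gamma^*\|^2,
\]
which is impossible.
\end{proof}

\begin{thm}\label{thm:general}
There is an absolute constant $c>0$ such that every admissible law on $G_2$ satisfies
\[
\sigma^2+\lambda^2+\lambda\|\nu-\check\nu\|^2\ge\lambda\left(1+c\,D(\nu)^2\right).
\]
\end{thm}

\begin{proof}
Proposition \ref{prop:identity}, Lemma \ref{lem:key} and $\E\|b\|^2=2\lambda$ give the inequality with $D(\check\nu)$ in place of $D(\nu)$. Apply this to $\check\mu$.
\end{proof}

\subsection{The symmetric case}

Now let $\mu$ be symmetric, so that $\check\nu=\nu$ and $\check C=C$. Write $\beta=Y\nu$ and $\ell=\frac12\|b\|^2$. Then $\E\ell=\lambda$, and \eqref{eq:var} reads
\begin{equation}\label{eq:varsym}
\sigma^2=\Var\ell+\langle K_\nu,C\rangle .
\end{equation}
Since $\|K_\beta^-\|=\|K_\nu^-\|$, Lemma \ref{lem:K} gives $\E\|K_\beta^--K_\nu^-\|^2=2\langle K_\nu^-,C\rangle$. Therefore
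\begin{equation}\label{eq:dirichlet}
2\langle K_\nu,C\rangle=\E\left[2\langle K_\nu^+b,b\rangle+\|K_\beta^--K_\nu^-\|^2\right].
\end{equation}

The next lemma says that if $\lambda$ is large and $\sigma^2$ is not, then $Y\nu$ is typically close to a point mass.

\begin{lem}\label{lem:y}
Let $\mu$ be symmetric, let $\nu$ be balanced, and put $y=1-|\beta_1|$. Then $\sigma^2\ge(\lambda-\frac14)\E y^2$.
\end{lem}

\begin{proof}
Here $b_1=\beta_1$, and the array of $K_\beta-K_\nu$ has first column $e=\tilde b-b_1\nu-b_1b$. Let $w=b_1+[\tilde b,\nu]$. Pairing $\tilde b$ with $\tilde b=e+b_1\nu+b_1b$ gives
\[
\|b\|^2=\bar b_1w+[\tilde b,e]+\bar b_1[\tilde b,b]\le\|b\|\left(|w|^2+|e|_*^2\right)^{1/2}+|b_1|\,\|b\|^2 .
\]
Thus $|w|^2+|e|_*^2\ge2\ell y^2$. By \eqref{eq:hersch}, \eqref{eq:column} and \eqref{eq:dirichlet} we get $\langle K_\nu,C\rangle\ge\E[\ell y^2]$. Hence
\[
\sigma^2\ge\E\left[(\ell-\lambda)^2+\ell y^2\right]\ge\E\left[\lambda y^2-\tfrac14y^4\right],
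\]
and the claim follows because $0\le y\le1$.
\end{proof}

We are ready for the main result of this section.

\begin{thm}\label{thm:sym}
Every symmetric admissible law on $G_2$ satisfies
\begin{enumerate}[(i)]
\item $\sigma^2\ge\lambda-\frac12\lambda^2$;
\item $\sigma^2>\frac18$ if $\lambda\ge\frac17$;
\item $\sigma^2\ge\frac{\pi^2}{12}-6\lambda^{-1/4}$.
\end{enumerate}
\end{thm}

\begin{proof}
For (i), let $\gamma=\frac12(\nu+\beta)$. Then $\gamma\in\cM$, with $K_\gamma=\frac12(K_\nu+K_\beta)+\frac14b\otimes b$. The array of $K_\beta-K_\nu$ is $b_{i+j}-\gamma_ib_j-b_i\gamma_j$. So Lemma \ref{lem:Psi} gives
\[
\Psi(\gamma,b)=\langle K_\nu^+b,b\rangle+\langle K_\beta^+b,b\rangle+\ell^2+\|K_\beta^--K_\nu^-\|^2 .
\]
Now $\langle K_\beta^+b,b\rangle=\langle K_\nu^+\check b,\check b\rangle$, and $\check b$ has the same law as $b$. By \eqref{eq:dirichlet} and Lemma \ref{lem:key},
\[
2\langle K_\nu,C\rangle=\E\left[\Psi(\gamma,b)-\ell^2\right]\ge2\lambda-\E\ell^2 .
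\]
Together with \eqref{eq:varsym}, this gives $\sigma^2\ge\lambda-\frac12\lambda^2+\frac12\Var\ell$.

For (ii) and (iii), conjugate $\mu$ so that $\nu$ is balanced. The operators $C$ and $K_\nu-C=\cP K_\nu$ are positive, so \eqref{eq:varsym} implies
\begin{equation}\label{eq:C}
\sigma^2\ge\|C\|^2 .
\end{equation}

If $\frac17\le\lambda\le\frac74$, then (ii) follows from (i). Suppose that $\lambda\ge\frac74$ and $\sigma^2\le\frac18$. Lemma \ref{lem:y} gives $\E y^2\le\frac1{12}$. The projection $\Pi$ onto the first coordinate of $\cH$ has real rank $2$, so $\|\Pi\|=\sqrt2$. By \eqref{eq:C},
\[
\frac12\ge\sqrt2\,\sigma\ge\langle C,\Pi\rangle=\E(1-y)^2\ge\left(1-\frac1{\sqrt{12}}\right)^2>0.505 .
\]
This contradiction proves (ii).

For (iii), put $q=\E[1-|\beta_1|^2]\le2\E y$. The operator $K_0=K_{P_0}$ multiplies $h_n$ by $1/(2n)$. It is complex linear, and $\|K_0\|^2=\pi^2/12$. From $\|C^+-K_0\|^2\ge0$ and $\E|b_n|^2=\E|\beta_n|^2-|\nu_n|^2$ we obtain
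\begin{equation}\label{eq:CK0}
\|C\|^2\ge\frac{\pi^2}{12}-\sum_{n\ge1}\frac{\E[1-|\beta_n|^2]}{n^2}-\sum_{n\ge2}\frac{|\nu_n|^2}{n^2}+\|C^-\|^2 .
\end{equation}
We have $1-|\beta_n|^2=\frac12\iint|x^n-x'^n|^2\dd\beta(x)\dd\beta(x')\le n^2(1-|\beta_1|^2)$. So the first sum is at most $\sum\min(q,n^{-2})\le2\sqrt q$.

For the second sum, note that the array of $C$ has first column $e_i=\E[\beta_i\beta_1]$. Moreover,
\[
|\nu_{i+1}-e_i|=\left|\E\int x^i(x-\beta_1)\dd\beta\right|\le\sqrt q .
\]
Hence $|\nu_n|^2\le2|e_{n-1}|^2+2q$, and the second sum is at most $|e|_*^2+2q$. By \eqref{eq:column}, this is at most $\|C^-\|^2+2q$.

Since $q\le1$, \eqref{eq:C} and \eqref{eq:CK0} now give $\sigma^2\ge\frac{\pi^2}{12}-4\sqrt q$. In proving (iii) we may assume that $\lambda\ge2$ and $\sigma^2\le\pi^2/12$. Then Lemma \ref{lem:y} gives $q\le2\sigma/\sqrt{\lambda-1/4}\le2/\sqrt\lambda$, and (iii) follows.
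\end{proof}

\begin{remark}
If $\mu$ is the $k$th convolution power of a symmetric admissible law, then (i) applied to that law gives $\sigma^2\ge\lambda-\lambda^2/(2k)$. In particular, a L\'evy process on $G_2$ with symmetric admissible increments satisfies $\sigma^2\ge\lambda$.
\end{remark}

\section{Cauchy and Fibonacci-Type Models}\label{sec:models}

When the invariant measure is a Cauchy law, our formulas become explicit. Recall that
\[
F(\lambda)=\frac12\Li_2\left(1-e^{-2\lambda}\right)=\int_0^\lambda\frac{2t}{e^{2t}-1}\dd t .
\]
Thus $F(\lambda)\le\min(\lambda,\pi^2/12)$, $F(\lambda)=\lambda-\frac12\lambda^2+O(\lambda^3)$ as $\lambda\to0$, and $F(\infty)=\pi^2/12$.

\begin{prop}\label{prop:cauchy}
If $\mu$ is admissible and $\nu=\check\nu=P_0$, then
\[
\lambda=\E L(Y)\qquad\text{and}\qquad\sigma^2=\Var L(Y)+\E F(L(Y)).
\]
\end{prop}

\begin{proof}
Here $b=P_{Y0}$ and $\check b=P_{Y^{-1}0}$, and $|Y^{-1}0|=|Y0|$. By \eqref{eq:L}, $\frac12\|b\|^2=L(Y)$ and $\langle K_0\check b,\check b\rangle=\frac12\Li_2(|Y0|^2)=F(L(Y))$. Now use Lemma \ref{lem:formulas}.
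\end{proof}

\begin{thm}\label{thm:extremal}
Let $\Sigma(\lambda)$ be the infimum of $\sigma^2$ over the symmetric admissible laws on $G_2$ with exponent $\lambda$. Then $\frac17F(\lambda)\le\Sigma(\lambda)\le F(\lambda)$ for all $\lambda>0$. Moreover,
\[
\Sigma(\lambda)=\lambda-\frac{\lambda^2}2+O(\lambda^3)\ \text{ as }\lambda\to0,\qquad\lim_{\lambda\to\infty}\Sigma(\lambda)=\frac{\pi^2}{12}.
\]
\end{thm}

\begin{proof}
Take $Y=k\operatorname{diag}(e^t,e^{-t})\,k'$, where $k$ and $k'$ are independent uniform rotations. This law is symmetric and admissible, and $\nu=P_0$. By Proposition \ref{prop:cauchy}, or by \cite{CN}, it has $\lambda=\log\cosh t$ and $\sigma^2=F(\lambda)$. The lower bounds follow from Theorem \ref{thm:sym}, since $\pi^2/84<1/8$.
\end{proof}

The matrices in \cite{MMPPS} describe the recursions $g_{n+1}=\epsilon_ng_n\pm g_{n-1}$. Their laws are not symmetric, but many of them can be symmetrized.

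\begin{prop}\label{prop:fib}
Let $\epsilon=\eta-\eta'$, where $\eta$ and $\eta'$ are i.i.d. and non-constant with $\E\log^2(1+|\eta|)<\infty$. For either choice of sign, the conclusions of Theorem \ref{thm:sym} hold for
\[
Y=\begin{pmatrix}\epsilon&\pm1\\1&0\end{pmatrix}.
\]
\end{prop}

\begin{proof}
Write $Y=U_\epsilon J$, with $U_a=\left(\begin{smallmatrix}1&a\\0&1\end{smallmatrix}\right)$ and $J=\left(\begin{smallmatrix}0&\pm1\\1&0\end{smallmatrix}\right)$. The matrices $\tilde Y_i=U_{\eta_i}JU_{-\eta'_{i-1}}$ are i.i.d., and their law is symmetric because $J^{-1}=\pm J$. Both laws are admissible, since each generated group contains some $U_a$ with $a\neq0$ and an element that moves the fixed line of $U_a$. Finally, $S_n=U_{-\eta_n'}\tilde Y_n\cdots\tilde Y_1U_{\eta_0'}$, so the two products have the same $\lambda$ and $\sigma^2$.
\end{proof}

\begin{remark}\label{rem:lloyd}
Proposition \ref{prop:fib} covers centered Gaussian entries, differences of Bernoulli variables, and the $\xi\cdot\mathrm{Cauchy}$ model of \cite{MMPPS}. It does not cover their $\mathrm{Bernoulli}(p)$ model. In the Cauchy case, the invariant measure of $\tilde Y$ is the centered Cauchy law of scale $\sqrt{1+\xi^2/4}$. So Proposition \ref{prop:cauchy} applies after a diagonal conjugation.
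\end{remark}

\begin{remark}\label{rem:open}
We conjecture that $\Sigma(\lambda)=F(\lambda)$ for every $\lambda$, but we have not proved it. The inequality $\sigma^2\ge F(\lambda)$ does hold for symmetric laws whose invariant measure is Cauchy. This follows from Proposition \ref{prop:cauchy} and the convexity of $t^2+F(t)$.
\end{remark}

\section{Single Parameter Scaling}\label{sec:sps}

By \emph{hyperbolic Brownian motion} we mean the solution of $\mathrm dB=(1-|B|^2)\dd W$ with $B_0=0$, where $W$ is standard planar Brownian motion. We first record that the variance depends continuously on the law.

\begin{lem}\label{lem:cont}
Let $\mu_k$ and $\mu$ be admissible. Suppose that $\mu_k\to\mu$ weakly and that $\log^2\|g\|$ is uniformly integrable for the $\mu_k$. Then $\sigma^2(\mu_k)\to\sigma^2(\mu)$.
\end{lem}

\begin{proof}
Realize the laws by matrices $Y^{(k)}$ converging to $Y$ almost surely. Then $P_{Y^{(k)}0}\to P_{Y0}$ in $L^4$, while $\E\pi(Y^{(k)})\to\E\pi(Y)$ and $\cP_k\to\cP$ strongly. By Lemma \ref{lem:gap}, for large $k$ the inverses $(1-\E\pi(Y^{(k)}))^{-1}$ and $(1-\cP_k)^{-1}$ are uniformly bounded, and they converge strongly.

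Invariance means that $\nu_k=(1-\E\pi(Y^{(k)}))^{-1}\E P_{Y^{(k)}0}$, so $\nu_k\to\nu$ in $\cH$. Hence $b_k\to b$ in $L^4$ and $C_k\to C$. By Lemma \ref{lem:K}, $K_{\nu_k}\to K_\nu$. The same holds for the inverse laws, and we can pass to the limit in \eqref{eq:var}.
\end{proof}

\begin{thm}\label{thm:sps}
Let $\mu_k$ be admissible laws on $G_2$ with $\lambda_k\to0$. Assume that $\|\nu_k-\check\nu_k\|\to0$, as is the case when the $\mu_k$ are symmetric. Then $\liminf\sigma_k^2/\lambda_k\ge1$, and the following are equivalent.
\begin{enumerate}[(a)]
\item $\sigma_k^2/\lambda_k\to1$.
\item $D(\nu_k)\to0$ and $\int\|g\nu_k-\nu_k\|^4\dd\mu_k(g)=o(\lambda_k)$.
\item After each $\mu_k$ is conjugated by a suitable element of $G_2$, the processes $t\mapsto R_{\lfloor t/\lambda_k\rfloor}0$ converge in law to hyperbolic Brownian motion in the Skorokhod topology, and the variables $\log^2\|R_{\lfloor1/\lambda_k\rfloor}\|$ are uniformly integrable.
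\end{enumerate}
\end{thm}

\begin{proof}
The first assertion follows from Theorem \ref{thm:general}. We drop the index $k$ where possible.

\smallskip
\emph{(a) implies (b).} Theorem \ref{thm:general} gives $D(\nu)\to0$. Conjugate so that $\nu$ is balanced. Then $\varepsilon=\|\nu\|+\|\check\nu\|\to0$. By Proposition \ref{prop:identity}, $\E\Psi(\check\nu,b)=(2+o(1))\lambda$, and by \eqref{eq:Psi0} the same is true of $\E\Psi(0,b)$. Subtracting $\E\|b\|^2=2\lambda$, we find that
\[
\E Q=o(\lambda),\qquad\text{where }Q=\sum_{n\ge2}(H_n-1)\frac{|b_n|^2}n .
\]
We have $|b_m|\le2$ for all $m$, and $H_n\le3(H_n-1)$ for $n\ge2$. Therefore
\[
\|b\|^4\le2\sum_n\frac{|b_n|^2}n\sum_{m\le n}\frac{|b_m|^2}m\le2|b_1|^4+24Q .
\]
From $\|b-P_{Y0}\|\le2\varepsilon$ we get $|b_1|^2\le|b_2|+O(\varepsilon)$. Multiplying by $|b_1|^2$ leads to $|b_1|^4\le|b_2|^2+O(\varepsilon)|b_1|^2$. As $|b_2|^2\le4Q$, we conclude that $\E\|b\|^4\le32\,\E Q+O(\varepsilon\lambda)=o(\lambda)$.

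\smallskip
\emph{(b) implies (c).} Conjugate so that $\|\nu\|\to0$. The process $M_n=R_n\nu-\nu$ is a martingale in $\cH$ with increments $\pi(R_{n-1})b(Y_n)$. Moreover, $\|M_n\|^2-2\lambda n$ is a martingale, and
\begin{equation}\label{eq:close}
\|M_n-P_{R_n0}\|\le2\|\nu\|\to0 .
\end{equation}

Fix $t$ and let $n=\lfloor t/\lambda\rfloor$. For a centered $\zeta=\zeta(Y)\in\cH$ and $p\ge2$, the Burkholder--Rosenthal inequality in Hilbert space \cite{Pinelis} states that
\[
\E\Big\|\sum_{i\le n}\pi(R_{i-1})\zeta(Y_i)\Big\|^p\le C_p\left((n\E\|\zeta\|^2)^{p/2}+n\E\|\zeta\|^p\right).
\]
Apply it with $p=6$ to the centered version of $b\mathbf 1_{\|b\|\le1}$, and with $p=4$ to the centered version of $b\mathbf 1_{\|b\|>1}$. This writes $M_n$ as a term bounded in $L^6$ plus a term tending to $0$ in $L^4$. Hence $\|M_n\|^4$ is uniformly integrable. By \eqref{eq:L} and \eqref{eq:close}, so is $\log^2\|R_n\|$.

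The metric $\|P_z-P_{z'}\|$ induces the usual topology of $\D$, and its closed balls are compact. For bounded stopping times $\tau$ we have $\E\|M_{\tau+j}-M_\tau\|^2=2\lambda j$. So \eqref{eq:close}, Doob's inequality and Aldous's criterion \cite{Aldous} show that the processes $R_{\lfloor t/\lambda\rfloor}0$ are tight. Since $\E\max_{i\le n}\|b(Y_i)\|^4\le n\E\|b\|^4\to0$, every limit process $Z$ is continuous.

Now pass to the limit in the first two coordinates of $M$ and in $\|M_n\|^2-2\lambda n$. We find that
\[
Z_t,\qquad Z_t^2,\qquad -\log(1-|Z_t|^2)-2t
\]
are martingales. By the first two, the real and imaginary parts of $Z$ are orthogonal martingales with a common bracket $V_t$. By It\^o's formula, the third gives $\mathrm dV_t=(1-|Z_t|^2)^2\dd t$. L\'evy's theorem shows that $Z$ is hyperbolic Brownian motion.

\smallskip
\emph{(c) implies (a).} Let $n_k=\lfloor1/\lambda_k\rfloor$. The laws $\mu_k^{*n_k}$ are tight. It suffices to prove (a) along subsequences for which $\mu_k^{*n_k}\to\mu'$ and $\nu_k\to\nu'$ weakly. Then $\check\nu_k\to\nu'$ as well. So $\nu'$ is invariant for both $\mu'$ and $\check\mu'$, and Furstenberg's formula passes to the limit:
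\begin{equation}\label{eq:both}
\iint s(g,x)\dd\mu'(g)\dd\nu'(x)=\iint s(g^{-1},x)\dd\mu'(g)\dd\nu'(x)=1 .
\end{equation}
By (c), a product of $j$ independent matrices with law $\mu'$ sends $0$ to a point distributed as $B_j$.

We claim that $\mu'$ is admissible. It has a second moment. The group it generates has a dense orbit in $\D$, so this group is not compact and preserves no finite subset of $\T$ with two or more points. Suppose that it fixes a point $x_0\in\T$, and put $\kappa=\int s(g,x_0)\dd\mu'$. For $x\ne x_0$, \eqref{eq:conf} gives
\[
s(g,x)=-s(g,x_0)+\log|x-x_0|-\log|gx-x_0| .
\]
An integrable difference of two identically distributed variables has mean zero. So the first integral in \eqref{eq:both} equals $\kappa(2\nu'\{x_0\}-1)$. Since $s(g^{-1},x_0)=-s(g,x_0)$, the second equals $-\kappa(2\nu'\{x_0\}-1)$. This contradicts \eqref{eq:both} and proves the claim.

By It\^o's formula, $-\frac12\log(1-|B_t|^2)-t$ is a continuous martingale with bracket $\int_0^t|B_r|^2\dd r$. As $|B_t|\to1$ almost surely, \eqref{eq:L} shows that $\sigma^2(\mu')=1$. Lemma \ref{lem:cont} gives $n_k\sigma_k^2\to1$, which is (a).
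\end{proof}

\begin{remark}
The symmetrized Cauchy model of Remark \ref{rem:lloyd} has $D(\nu)=0$. As $\xi\to0$, it has $\lambda\sim|\xi|/2$ by \cite{MMPPS}, while $\|b\|\ge1$ with probability of order $|\xi|$. So the moment condition in (b) fails, and single parameter scaling fails with it. This agrees with \cite{DLA}.
\end{remark}

\section{Matrices of Order $d$}\label{sec:d}

In higher dimension we use entropy in place of energy. Let $X$ have law $\nu$ and be independent of $Y$. The \emph{Furstenberg entropy} $\mathfrak h$ is the relative entropy of the law of $(Y,YX)$ with respect to $\mu\otimes\nu$. The following bound is a form of Baxendale's inequality \cite{Bax}. We include a proof that covers singular $\nu$.

\begin{lem}\label{lem:entropy}
Every admissible law on $G_d$ satisfies $\mathfrak h\le d\lambda$.
\end{lem}

\begin{proof}
Replace $Y$ by $Y_\varepsilon=k_\varepsilon Y$, where $k_\varepsilon$ is independent of $Y$, has a positive continuous density on $\mathrm{SO}(d)$, and tends to the identity in law. An invariant measure $\nu_\varepsilon$ for $Y_\varepsilon$ has a positive continuous density $\varphi$. By uniqueness of $\nu$, we have $\nu_\varepsilon\to\nu$.

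The Jacobian of $g$ on projective space is $e^{-d\,s(g,x)}$. So the entropy of the new pair is
\[
\E\left[\log\varphi(X_\varepsilon)-\log\varphi(Y_\varepsilon X_\varepsilon)+d\,s(Y_\varepsilon,X_\varepsilon)\right]=d\iint s\dd\mu\dd\nu_\varepsilon ,
\]
which tends to $d\lambda$. The lemma follows because relative entropy is jointly lower semicontinuous under weak convergence.
\end{proof}

\begin{thm}\label{thm:d}
Every symmetric admissible law on $G_d$ satisfies
\[
\sigma^2\ge\frac2d\,\lambda-\lambda^2 .
\]
The constant $\frac2d$ cannot be increased.
\end{thm}

\begin{proof}
Take matrices up to sign. Let $q$ and $q'$ be the densities of $(Y,X)$ and $(Y^{-1},YX)$ with respect to a common dominating measure. The involution $(g,x)\mapsto(g^{-1},gx)$ exchanges these two laws and changes the sign of the cocycle $s_0$. By Theorem \ref{thm:BQ} and the symmetry of $\mu$,
\[
\int s_0\,(q-q')=2\lambda,\qquad\int s_0^2\,(q+q')=2(\sigma^2+\lambda^2),\qquad\int(q-q')\log\frac q{q'}=2\mathfrak h .
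\]
Since $(q-q')^2/(q+q')\le\frac12(q-q')\log(q/q')$, the Cauchy--Schwarz inequality gives $4\lambda^2\le2(\sigma^2+\lambda^2)\mathfrak h$. The bound now follows from Lemma \ref{lem:entropy}.

For optimality, let $Y=ke^{\pm tM}k'$. Here $M\ne0$ is a symmetric matrix of trace zero, and the fair sign and the uniform rotations $k,k'$ are independent. By \cite{CN}, $\lambda$ and $\sigma^2$ are the mean and the variance of
\[
\log\|e^{\pm tM}v\|=\pm t\langle Mv,v\rangle+t^2\left(\|Mv\|^2-\langle Mv,v\rangle^2\right)+O(t^3),
\]
where $v$ is a uniform unit vector. We have $\E\|Mv\|^2=\operatorname{tr}M^2/d$ and $\E\langle Mv,v\rangle^2=2\operatorname{tr}M^2/(d(d+2))$. Hence $\lambda\sim t^2\operatorname{tr}M^2/(d+2)$ and $\sigma^2/\lambda\to2/d$ as $t\to0$.
\end{proof}

\end{document}
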